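# A Short Proof, with a Correction, of the Error Rate Expansion for Ridge Classification Rules

Claude

*Autonomous unpublished manuscript*

Loh (1993) gave a large sample expansion for the error rate of a ridge classification rule, and deduced from it a formula for the optimal ridge parameter. The setting is that of two normal populations of fixed dimension, with distinct means and a common nonsingular covariance matrix $\Sigma$, and a nonrandom ridge parameter.

This article gives a short proof of the expansion, including bounds for the remainder. A reflection symmetry reduces the calculation to one covariance. The proof shows that Loh's formulas for the two misclassification probabilities hold as printed when the ridge is scaled by $\operatorname{tr}\Sigma$. When it is scaled by the trace of the sample covariance matrix, as in Loh's rule, one term must be added. If the mean difference is not an eigenvector of $\Sigma$, we also determine the optimal parameter, with an error of order 2 rather than 3/2 in the reciprocal sample sizes.

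*Some key words:* Linear discriminant analysis; Ridge classification rules; Error rate; Asymptotic expansion; Reflection symmetry.

## 1 Introduction

Let independent training samples of sizes $n_1$ and $n_2$ be drawn from $N_p(\mu^{(1)},\Sigma)$ and $N_p(\mu^{(2)},\Sigma)$, where $\Sigma$ is nonsingular and $\delta=\mu^{(1)}-\mu^{(2)}\ne0$. Write $\bar X^{(1)},\bar X^{(2)}$ for the sample means and $S$ for the unbiased pooled covariance matrix, which has $n=n_1+n_2-2$ degrees of freedom. A further independent observation $X$, equally likely to come from either population, is assigned to the first one when

$$W_\lambda=[X-(\bar X^{(1)}+\bar X^{(2)})/2]'\Big[(1-\lambda)S+\frac{\lambda T}{p}I\Big]^{-1}(\bar X^{(1)}-\bar X^{(2)})\ge0. \tag{1}$$

Here $0\le\lambda\le1$ is a constant. We treat two choices of $T$ together, and distinguish them by an index $\kappa$:

$$T=\operatorname{tr}S\quad(\kappa=1),\qquad\qquad T=\operatorname{tr}\Sigma\quad(\kappa=0).$$

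Let $R_j(\lambda)$ be the probability that an observation from population $j$ is misclassified. The expected error rate is $R=(R_1+R_2)/2$.

The value $\lambda=0$ gives the rule of Anderson (1951), whose error rate was expanded by Okamoto (1963). Ridge modifications go back to DiPillo (1976), and the case $\kappa=1$ belongs to the family of Friedman (1989). For that case Loh (1993) expanded $R_j(\lambda)-R_j(0)$ by Okamoto's method. His derivation applies a series of matrix differential operators to a characteristic function and then inverts it. It rests on ten double integrals whose evaluation is omitted, and it treats the remainder formally.

Related work in fixed dimension includes Loh (1995, 1997) and Raudys and Skurikhina (1995). We have not been able to consult these three papers, so our comparisons are with the 1993 report only, and we claim no priority for the correction below. Kubokawa, Hyodo and Srivastava (2013), Dobriban and Wager (2018) and Wang and Jiang (2018) study a different regime, in which $p$ grows with the sample sizes.

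To state the result, put $\varepsilon=1/n_1+1/n_2$, $\tau=(\operatorname{tr}\Sigma)/p$ and $\Delta_k^2=\delta'\Sigma^{-k}\delta$ for $k=0,1,2,3$. Define

$$\gamma=\Delta_3^2-\Delta_1^{-2}\Delta_2^4,\qquad \omega=\frac{2}{\operatorname{tr}\Sigma}\big(\Delta_0^2\Delta_1^{-2}\Delta_2^2-\Delta_1^2\big),$$

$$b_j=\frac2{n_j}\big[\operatorname{tr}\Sigma^{-1}-p\Delta_1^{-2}\Delta_2^2\big]+\frac1n\big[\Delta_1^2\operatorname{tr}\Sigma^{-1}-\Delta_2^2\big]+\frac{\kappa\omega}{n},\qquad b=\frac{b_1+b_2}2 .$$

By the Cauchy–Schwarz inequality, $\gamma$ and $\omega$ are nonnegative, and each vanishes exactly when $\delta$ is an eigenvector of $\Sigma$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 1** *Fix $p$, $\delta\neq0$, a positive definite $\Sigma$ and $\kappa\in\{0,1\}$. Let $n_1,n_2\to\infty$, with no condition on their ratio.*

*(a) For $j=1,2$, uniformly in $0\le\lambda\le1$,*

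$$R_j(\lambda)-R_j(0)=\frac{\phi(\Delta_1/2)}{4\Delta_1}\big(\gamma\tau^2\lambda^2-2b_j\tau\lambda\big)+O(\lambda^3+\varepsilon^3). \tag{2}$$

*The same holds for $R$, with $b$ in place of $b_j$.*

*(b) If $\delta$ is not an eigenvector of $\Sigma$, then every minimizer $\lambda_{OPT}$ of $R$ on $[0,1]$ satisfies*

$$\lambda_{OPT}=\frac{\max(b,0)}{\tau\gamma}+O(\varepsilon^2). \tag{3}$$

For $\kappa=0$, formula (2) is equations (10) and (11) of Loh (1993), and $b/(\tau\gamma)$ is the main term of his equation (5). Loh asserts these formulas for $\kappa=1$, where they are false in general because the term $\omega/n$ is missing. Section 3 locates the omission and gives a counterexample.

Two ingredients of our proof are classical. One is the Taylor expansion of the conditional error rate; see McLachlan (1992). The other is the description of that rate through the direction of the separating hyperplane, as in Efron (1975). The saving comes from differentiating in $\lambda$ before expanding. After a reflection has removed one term, the derivative at $\lambda=0$ is the expectation of a product of two small quantities, and each of them is needed only to first order.

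## 2 Asymptotic Error Rate Expansion

Write $\Delta=\Delta_1$ and $K=\phi(\Delta/2)/(2\Delta)$, and let

$$u=\Sigma^{-1/2}\delta/\Delta,\qquad \Pi=I-uu',\qquad A=\Sigma^{-1},\qquad a=u'Au.$$

Then $u$ is a unit vector, and

$$a=\Delta_2^2/\Delta^2,\qquad u'\Sigma u=\Delta_0^2/\Delta^2,\qquad |\Pi Au|^2=\gamma/\Delta^2. \tag{4}$$

The standardized sampling errors

$$y=\Sigma^{-1/2}(\bar X^{(1)}-\mu^{(1)}),\qquad z=\Sigma^{-1/2}(\bar X^{(2)}-\mu^{(2)}),\qquad H=\Sigma^{-1/2}S\Sigma^{-1/2}-I$$

are independent and centered, and their laws are orthogonally invariant. Put $Z=(y,z,H)$, and note that $T/p=\tau(1+t)$ with $t=\kappa\operatorname{tr}(\Sigma H)/\operatorname{tr}\Sigma$.

*The conditional error rate.* Define

$$m=\frac{\Delta u-y-z}2,\qquad w_\lambda=[(1-\lambda)(I+H)+\lambda\tau(1+t)A]^{-1}(\Delta u+y-z),\qquad v_\lambda=\frac{w_\lambda}{|w_\lambda|}.$$

If $X$ comes from the first population, then $W_\lambda$ given $Z$ is normal with mean $m'w_\lambda$ and variance $|w_\lambda|^2$. Hence

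$$R_1(\lambda)=Ef(\lambda,Z),\qquad f(\lambda,Z)=\Phi(-m'v_\lambda).$$

Let $G$ be the ball $|Z|\le\min(1,\Delta)/2$, where $|Z|^2=|y|^2+|z|^2+\operatorname{tr}H^2$, and write $E_GF=E[F(Z);Z\in G]$. On $G$ the matrix $I+H$ is positive definite, $1+t>0$ and $\Delta u+y-z\neq0$. So $f$ is smooth near $[0,1]\times G$.

Lemma 1 in the Appendix is the usual delta method. It gives $P(Z\notin G)=O(\varepsilon^4)$ and, for smooth $F$ with quadratic Taylor term $F_2$ at $0$,

$$E_GF=F(0)+EF_2(Z)+O(\varepsilon^2)=F(0)+O(\varepsilon). \tag{5}$$

The implied constants are proportional to a bound for $F$ and its first four derivatives on $G$. With $g=\partial f/\partial\lambda$, we therefore have

$$R_1(\lambda)-R_1(\lambda_0)=\int_{\lambda_0}^{\lambda}E_G\,g(s,\cdot)\,ds+O(\varepsilon^4) \tag{6}$$

uniformly for $\lambda,\lambda_0\in[0,1]$. We shall show that

$$E_G\,g(\lambda,\cdot)=K\tau(\gamma\tau\lambda-b_1)+O(\lambda^2+\varepsilon^2). \tag{7}$$

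At $\lambda=0$, write $v=v_0$ and $k=(1+t)(I+H)^{-1}Av$. Differentiating the inverse matrix gives $\partial w_\lambda/\partial\lambda=w_0-\tau|w_0|k$ at this point. Consequently

$$\frac{\partial v_\lambda}{\partial\lambda}\Big|_{\lambda=0}=-\tau(I-vv')k,\qquad g(0,Z)=\tau\phi(m'v)\,r'k,\qquad\text{where } r=(I-vv')m. \tag{8}$$

*The dependence on $\lambda$.* Let $u_\lambda$ be the value of $v_\lambda$ at $Z=0$. Since $u$ and $u_\lambda$ are unit vectors,

$$f(\lambda,0)=\Phi\Big(-\frac\Delta2+\frac\Delta4|u_\lambda-u|^2\Big). \tag{9}$$

By (8), $u_\lambda-u=-\lambda\tau\Pi Au+O(\lambda^2)$, so (4) yields $g(\lambda,0)=K\gamma\tau^2\lambda+O(\lambda^2)$. Now apply (5) to $g(\lambda,\cdot)-g(0,\cdot)$. This function and its first four derivatives are $O(\lambda)$ on $G$, and thus

$$E_G\,g(\lambda,\cdot)-E_G\,g(0,\cdot)=K\gamma\tau^2\lambda+O(\lambda^2+\lambda\varepsilon). \tag{10}$$

*The slope at zero.* Let $Q=2uu'-I$. The map $(y,z,H)\mapsto(Qy,Qz,QHQ)$ preserves $G$ and the law of $Z$, and it sends $m,v,r$ to $Qm,Qv,Qr$. The vector $E_G[\phi(m'v)r]$ is therefore fixed by $Q$. So it is a multiple of $u$, and is orthogonal to $\Pi Au$. Also $r'v=0$ identically. These two facts allow us to subtract $av+\Pi Au$ from $k$ in (8):

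$$E_G\,g(0,\cdot)=\tau E_G[\phi(m'v)\,r'q],\qquad q=k-av-\Pi Au. \tag{11}$$

*Both $r$ and $q$ vanish at $Z=0$*, because there $m=\Delta u/2$, $v=u$ and $k=Au=au+\Pi Au$. If $r^*$ and $q^*$ denote their linear parts in $Z$, then (5) turns (11) into

$$E_G\,g(0,\cdot)=\tau\phi(\Delta/2)\,E(r^{*\prime}q^*)+O(\varepsilon^2). \tag{12}$$

Put $h=\Pi Hu$ and $B=A-aI$. To first order $w_0=\Delta u+y-z-\Delta Hu$, so the linear part of $v$ is $\eta=\Pi(y-z)/\Delta-h$. It follows that

$$r^*=-\frac{\Pi(y+z)}2-\frac\Delta2\eta=-\Pi y+\frac\Delta2h,\qquad q^*=tAu-HAu+B\eta.$$

Since $y,z,H$ are independent and centered,

$$E(r^{*\prime}q^*)=-\frac1\Delta E(y'\Pi B\Pi y)-\frac\Delta2\big\{E(h'Bh)+E(h'HAu)-E(t\,h'Au)\big\}.$$

As $u'Bu=0$, we have $\operatorname{tr}(\Pi B\Pi)=\operatorname{tr}A-pa$. The second moments in Lemma 1(iii) now give

$$E(y'\Pi B\Pi y)=\frac{\operatorname{tr}A-pa}{n_1},\qquad E(h'Bh)=\frac{\operatorname{tr}A-pa}{n},$$

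$$E(h'HAu)=u'E(H\Pi H)Au=\frac{(p-1)a}n,\qquad E(t\,h'Au)=u'E(tH)\Pi Au=\frac{2\kappa(1-a\,u'\Sigma u)}{n\operatorname{tr}\Sigma}. \tag{13}$$

Collecting terms and using (4),

$$E(r^{*\prime}q^*)=-\frac1{2\Delta}\Big\{\frac{2(\operatorname{tr}A-pa)}{n_1}+\frac{\Delta^2(\operatorname{tr}A-a)}n+\frac{\kappa\omega}n\Big\}=-\frac{b_1}{2\Delta}.$$

Together with (10) and (12), this gives (7).

Insert (7) in (6) with $\lambda_0=0$. Since $\lambda\varepsilon^2\le\lambda^3+\varepsilon^3$, we obtain (2) for $j=1$. Exchanging the two populations changes the signs of $W_\lambda$ and $\delta$ and exchanges $n_1$ with $n_2$. The same argument thus applies to $R_2$, and averaging gives the assertion for $R$. This proves (a).

*The optimal parameter.* Suppose that $\delta$ is not an eigenvector of $\Sigma$. Then $\gamma>0$ and $u$ is not an eigenvector of $A$, so $u_\lambda\ne u$ for $0<\lambda\le1$. By (9), the continuous function $f(\cdot,0)$ has its only minimum on $[0,1]$ at $0$. By (5), $R$ converges uniformly to this function. Hence $\lambda_{OPT}\to0$.

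Let $\lambda_0=\max(b,0)/(\tau\gamma)$, which is $O(\varepsilon)$, and let $x=|\lambda_{OPT}-\lambda_0|$, which tends to $0$. Averaging (6) and (7) over the two populations, we find a constant $C$ such that

$$0\ge R(\lambda_{OPT})-R(\lambda_0)\ge\tfrac12K\gamma\tau^2x^2-C(x^3+\varepsilon^2x+\varepsilon^4).$$

Indeed, the integral of the main term equals $\frac12K\gamma\tau^2x^2$ if $b\ge0$, and is at least this large if $b<0$. In the remainder, $s^2=O(x^2+\varepsilon^2)$ on the range of integration. Since $x\to0$, the term $Cx^3$ can be absorbed, leaving $x^2=O(\varepsilon^2x+\varepsilon^4)$. Thus $x=O(\varepsilon^2)$. This proves (b). $\square$

## 3 Comparison with the Original Formulas

Theorem 1 differs from the formulas in Loh (1993) in three respects, apart from the sharper remainder in (3).

(i) *The term $\omega/n$.* For a small symmetric matrix $M$, the Wishart moment generating function gives

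$$E\exp\operatorname{tr}\Big\{\Big[(1-\lambda)S+\frac\lambda p(\operatorname{tr}S)I\Big]M\Big\}=\Big|I-\frac2n\Sigma\Big[(1-\lambda)M+\frac\lambda p(\operatorname{tr}M)I\Big]\Big|^{-n/2}.$$

Loh's equation (8) has instead a product of two determinants, one for each summand, as though $S$ and $\operatorname{tr}S$ were independent. Their covariance is the factor $E(tH)$ in (13). It contributes a term of order $\lambda/n$, which is the order of the terms retained. The contribution is nonzero whenever $\delta$ is not an eigenvector of $\Sigma$, that is, whenever the formula for $\lambda_{OPT}$ is defined.

For example, take $p=2$, $\Sigma=\operatorname{diag}(4,1)$, $\delta=(2,1)'$ and $n_1=n_2$. Then $(\Delta_0^2,\Delta_1^2,\Delta_2^2,\Delta_3^2)=(5,\,2,\,5/4,\,17/16)$, so that $\tau\gamma=45/64$, $\omega=9/20$ and $nb=5/4+\kappa\omega$. For Loh's rule, (3) gives

$$\lambda_{OPT}=\frac{544}{225\,n}+O(n^{-2}),$$

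whereas his equation (5) gives $400/(225\,n)+O(n^{-3/2})$.

(ii) *The positive part.* The quantity $b$ can be negative and of exact order $\varepsilon$. This happens for $\Sigma=\operatorname{diag}(4,1)$, $n_1=n_2$ and $\delta=c(1,1)'$ with $c\neq0$ fixed and small, since the first bracket in $b_j$ is then $-9/20$ and the other terms are proportional to $c^2$. The positive part in (3) is therefore needed. Loh makes the corresponding truncation when he passes to the estimated parameter.

(iii) *A factor of two.* The right side of Loh's equation (12) is the sum of his (10) and (11), rather than their average. This does not affect the minimizer.

## 4 Conclusion

In fixed dimension, the effect of a small ridge on the error rate is determined by two quantities. One is the rotation of the population discriminant direction, in (9). The other is the covariance in (12). Computing them gives Loh's expansion, with one additional term when the ridge is scaled by $\operatorname{tr}S$.

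Formula (3) suggests adding an estimate of $\omega/n$ to the numerator of Loh's adaptive ridge parameter. Our theorem concerns nonrandom $\lambda$, and we make no claim about the error rate of that adaptive rule.

## 5 Appendix

**Lemma 1** *With the notation of Section 2, the following hold.*

*(i) $P(Z\notin G)=O(\varepsilon^4)$.*

*(ii) Let $F$ be smooth near $G$, and suppose that $F$ and its derivatives of order at most four are bounded by $L$ on $G$. If $F_2$ is the quadratic term of its Taylor expansion at $0$, then*

$$E_GF=F(0)+EF_2(Z)+O(L\varepsilon^2),\qquad EF_2(Z)=O(L\varepsilon).$$

*(iii) $Eyy'=I/n_1$ and, for every constant symmetric matrix $M$,*

$$E(HMH)=\frac{M+(\operatorname{tr}M)I}n,\qquad E[\operatorname{tr}(MH)H]=\frac{2M}n.$$

*Proof.* The blocks $y$ and $z$ are averages of $n_1$ and $n_2$ independent standard normal vectors. The block $H$ is distributed as an average of $n$ independent copies of $\xi\xi'-I$, where $\xi\sim N_p(0,I)$. Also $1/n\le\varepsilon$ once $n_1,n_2\ge2$.

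When a moment of such averages is expanded, a product has mean zero unless each summand that appears in it appears at least twice. Therefore $E|Z|^{2l}=O(\varepsilon^l)$ for each positive integer $l$, and every third moment of the coordinates of $Z$ is $O(\varepsilon^2)$. Markov's inequality with $l=4$ gives (i).

For (ii), let $U$ be the Taylor polynomial of $F$ of degree three. On $G$ we have $F-U=O(L|Z|^4)$. Off $G$ we have $U=O(L|Z|^4)$, because $|Z|$ is bounded away from zero there. Hence $E_GF=EU(Z)+O(L\varepsilon^2)$. The linear, quadratic and cubic terms of $U$ have means $0$, $O(L\varepsilon)$ and $O(L\varepsilon^2)$ respectively.

The first identity in (iii) is immediate. For the other two, the fourth moments of $\xi$ give $E(H_{ij}H_{kl})=(I_{ik}I_{jl}+I_{il}I_{jk})/n$, and it remains only to sum against the entries of $M$. $\square$
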